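# Instance-Optimal Correlation Explanation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the correlation among $n$ variables can be explained from $N$ samples, and can an efficient method explain that much? We compare against an oracle that has unlimited computation and knows the data distribution up to the order of the variables. This oracle dominates every method that treats the variables symmetrically. For each $\varepsilon$, we give one polynomial-time learner that matches the oracle to within $\varepsilon$ nats per variable, at every sample size, using at most a factor $1+\varepsilon$ more samples. The guarantee holds for every latent tree, for every hidden random field on a lattice or planar graph, and for models with few overlapping factors. It requires a bounded number of states and places no other condition on the parameters. For graph families closed under topological minors we prove a dichotomy: either this learner is optimal, or no single learner is, whatever its running time. With fewer than $(1-\gamma)\log_q n$ samples of $q$-ary data, optimality holds for all distributions, and no method explains more than one layer of latent factors does. We also compute the optimal learning curve of hierarchies with overlapping factors.

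---

Ver Steeg and Galstyan proposed to judge a representation by the amount of total correlation that it explains [1, 2]. Their method, CorEx, was meant to be domain-agnostic, efficient, and maximally informative even when there are far fewer samples than variables. Their theorems bound the information in a given representation. They do not say how much information a method can extract from a given number of samples, or whether an efficient method can extract all of it.

We answer these questions by comparison with the strongest domain-agnostic competitor. The competitor is told the true distribution, and only the matching between its variables and the columns of the data is withheld. It explains nearly everything after $O(\log n)$ samples, so the comparison is decided with very little data. The usual model selection guarantees lose $\Theta(n\log n)$ nats in total, which at that sample size is the order of the entire signal. Exact Bayesian averaging avoids the loss, but already for independent triples of variables it is a sum over the perfect matchings of a hypergraph. Our main result is that one can predict as well as this average, up to $O(n\log N)$ nats in total, without computing it.

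Oracles that know the truth up to a permutation come from compound decision theory [3]. They define instance-optimal estimation of a single discrete variable, where the symbols are permuted [4, 5]. We know of no comparable guarantee for high-dimensional latent structure. Bayesian averaging is tractable over fully observed trees [6]. Efficient algorithms for latent trees aim at exact structure or small total variation, which is more than we ask. In exchange they restrict the parameters or the alphabet, and their sample sizes are optimal at best up to constant factors [7, 8, 9]. Prediction with small error per variable is possible for all hidden Markov models when the order of the variables is known [10]. When the variables form independent, identically distributed blocks, finding the blocks is a form of database alignment, for which sharp thresholds are known [11, 12].

Our update rule is the specialist algorithm of Freund, Schapire, Singer and Warmuth [13]. Koolen, Adamskiy and Warmuth [14] used it to compete with the best single partition of a prediction task, and online prediction has also been used to learn Bayesian networks [15]. The step that gives instance optimality is to compete with the *sum* over all placements of a partition.

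Sec. 1 fixes notation and Sec. 2 states the main results. We construct the learner in Sec. 3, discuss its cost in Sec. 4, and evaluate the optimum for overlapping factors in Sec. 5.

## 1 Background

Let $X=(X_1,\dots,X_n)$ have distribution $p$ on $[q]^n$, where $q\ge2$ is fixed. Logarithms are natural, $I(\cdot:\cdot)$ is mutual information, and $X_B$ denotes the variables in a set $B$. The total correlation is
$$TC(X)=\sum_i H(X_i)-H(X).$$

A *representation* of $X$ is a collection of factors $Y_j$ that are conditionally independent given $X$. In a hierarchical representation, each layer represents the one below. Call a layer *tree-like* if its inputs are split into disjoint groups $g_j$, one for each factor. Its CorEx score is
$$\sum_j\Big(\sum_{i\in g_j}I(Y_j:X_i)-I(Y_j:X)\Big).\tag{1}$$
The scores of the layers add up to a lower bound on $TC(X)$ [1].

For a sequence $u\in[K]^L$, let $\operatorname{mult}(u)$ be its number of distinct rearrangements. Laplace's *add-one rule* predicts each symbol with probability proportional to one plus its count so far. It assigns $u$ the probability
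$$\Lambda(u)=\frac{1}{\binom{L+K-1}{K-1}\operatorname{mult}(u)}\ \ge\ \frac{(L+1)^{-(K-1)}}{\operatorname{mult}(u)}.\tag{2}$$
An exchangeable law gives $u$ probability at most $1/\operatorname{mult}(u)$. Hence $\Lambda$ is at least $(L+1)^{-(K-1)}$ times every such law, and in particular every iid law.

## 2 Learners and Information

Draw iid rows from $p$ and shuffle the columns by one uniformly random permutation. Let $D_t=(x^{(1)},\dots,x^{(t)})$ be the first $t$ shuffled rows. For any distribution $R$ on $[q]^n$, the law of the table produced in this way is
$$\bar R(D_N)=\frac1{n!}\sum_{\pi}\prod_{l=1}^N R(\pi x^{(l)}).$$

**Definition.** A *learner* maps each table $D_t$ to a distribution $P_t(\cdot\mid D_t)$ on $[q]^n$. The *correlation it explains from $t$ samples* is
$$G_t=\sum_iH(X_i)+\mathbb E\log P_t(x^{(t+1)}\mid D_t).$$
We write $G_t^*$ for the maximum of $G_t$ over all learners, including those designed for this particular $p$.

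The score $G_t$ equals $TC(X)$ minus the expected KL divergence from the shuffled truth to the prediction. It is therefore a lower bound on $TC(X)$. For a tree-like layer, it is the held-out value of the estimator $\sum_j\log Z_j(x)$ of [1], apart from errors in the single-variable marginals. A general hierarchy with fitted decoders gives a variational lower bound on a log-likelihood [17], so its held-out bound is also at most $G_t^*$. Shuffling does not affect a method that treats the variables symmetrically. No such method can exceed $G_t^*$.

The sequence $G^*_t$ is nondecreasing, because a learner may ignore a sample. The best prediction is the conditional law under $\bar p$, so
$$\sum_{t<N}G_t^*=N\sum_iH(X_i)-H(D_N)\ \ge\ N\,TC(X)-n\log n.\tag{3}$$
The inequality uses $H(D_N)\le NH(X)+\log n!$. A learner defines a law on tables, $P(D_N)=\prod_{t<N}P_t(x^{(t+1)}\mid D_t)$, and its average regret is
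$$\mathrm{Reg}_N\equiv\frac1N\sum_{t<N}(G_t^*-G_t)=\frac1N D_{KL}(\bar p\,\|\,P).\tag{4}$$
Every term in the sum is nonnegative.

Our bound depends on $p$ through one number. Let $\mathcal B$ range over partitions of the variables into blocks of size at most $b$, and put
$$\delta_b(p)=TC(X)-\max_{\mathcal B}\sum_{B\in\mathcal B}TC(X_B)=\min_{\mathcal B,\,(R_B)}D_{KL}\Big(p\,\Big\|\prod_{B\in\mathcal B}R_B\Big).\tag{5}$$
This is the slack in Eq. 1 for the best layer whose groups have size at most $b$, attained by taking $Y_j=X_{g_j}$.

**Theorem 2.1.** *Instance-Optimal Correlation Explanation.* For every $q$ and $b$ there is a learner, using $O(n^b)$ arithmetic operations per row, such that for all $n$, all $N\ge1$ and every distribution $p$ on $[q]^n$,
$$N\,\mathrm{Reg}_N\le\log2+\min\big\{\,q^N\log(n+1),\ \ N\delta_b(p)+n\,c_N\big\},$$
where $c_N=\log(2e)+\frac{q^b}{b}\log(N+1)$. In particular, uniformly in $N$ and $p$,
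$$\mathrm{Reg}_N\le\eta\equiv\delta_b(p)+O\!\left(\frac{n\log\log n}{\log n}\right).$$
The implied constants depend only on $q$ and $b$.

The proof occupies Sec. 3. The average over $t$ can be traded for a small fraction of the samples.

**Corollary 2.2.** For $0<\gamma<1$ and every $N$, one can construct from $N$ samples a distribution that explains at least $G^*_{\lfloor(1-\gamma)N\rfloor}-\eta/\gamma$.

*Proof.* Let $M=\lfloor(1-\gamma)N\rfloor$ and average $P_M,\dots,P_N$. By concavity of the logarithm, the score is at least the average of $G_M,\dots,G_N$. There are at least $\gamma(N+1)$ terms. Their regrets total at most $(N+1)\eta$, and each has $G^*_t\ge G^*_M$. ∎

Next we show that $\delta_b/n$ is small for the standard latent variable models, even when their correlations are strong and of long range. Throughout, every observed or hidden variable takes at most $s$ values.

**Definition.** A distribution $p'$ is *$(b,\varepsilon)$-modular* if there are a partition into blocks of size at most $b$ and block distributions $R_B$ such that $p'(x)\le e^{\varepsilon n}\prod_BR_B(x_B)$ for all $x$.

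If $p'$ is $(b,\varepsilon)$-modular, Eq. 5 gives, for every $p$,
$$\delta_b(p)\le D_{KL}(p\,\|\,p')+\varepsilon n.\tag{6}$$

A *hidden field* is a distribution that factorizes over the cliques of a graph, observed at $n$ of its nodes. A *latent tree* is a hidden field on a tree. A graph has *$(c,\theta)$-separators* if, in every subgraph with $k$ nodes, deleting at most $ck^{1-\theta}$ nodes leaves two parts of size at most $2k/3$ with no edge between them. In a *factor model*, the $X_i$ are conditionally independent given factors $Y_1,\dots,Y_m$, and each depends on at most $d$ of them, its parents. The joint law of the factors is arbitrary, so any hierarchy may sit above them.

**Theorem 2.3.** *Latent Structure Is Modular.*

(a) For $b\ge2$, every latent tree is $(b,\,4\log s/b)$-modular.

(b) For large $b$, every hidden field on a graph with at most $Cn$ nodes and $(c,\theta)$-separators is $(b,O(b^{-\theta}))$-modular. The constants depend only on $C,c,s$ and $\theta>0$.

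(c) Every factor model with $M$ distinct parent sets is $\big(b,\ d(1/b+M/n)\log s\big)$-modular.

(d) If a hierarchical representation of $X$ with tree-like layers has total score $TC(X)-\Delta$, then $\delta_b(p)\le\Delta+4n\log s/b$ for $b\ge 2$.

*Proof.* See Sec. A. ∎

Part (b) covers planar graphs and all graphs that exclude a fixed minor [18]. It also covers lattices of fixed dimension with interactions of bounded range [19]. Part (d) makes no generative assumption: wherever the tree-like bound of [1] is nearly tight, at any depth and width, our learner is nearly optimal.

These families come close to exhausting what is possible. Call a family *optimally learnable* if, for each $\varepsilon>0$, some learner has $\mathrm{Reg}_N\le\varepsilon n$ for all $N$ and all members with $n$ sufficiently large. No limit is placed on its running time.

**Theorem 2.4.** *Dichotomy.* Fix $s\ge q^2$.

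(a) The family of all latent trees is optimally learnable.

(b) Let $\mathcal G$ be a class of graphs closed under topological minors, that is, under taking subgraphs and suppressing nodes of degree two. Fix $C\ge4$. Hidden fields on graphs in $\mathcal G$ with at most $Cn$ nodes are optimally learnable if and only if $\mathcal G$ omits some graph of maximum degree at most three.

(c) Fix $d\ge2$ and $\beta\in(0,1)$ with $\beta\ne1/d$. Factor models with $m=\lfloor n^\beta\rfloor$ are optimally learnable if and only if $\beta<1/d$.

In every positive case, the learner of Thm. 2.1 succeeds with a constant $b$, and hence in polynomial time.

*Proof.* See Sec. B. ∎

## 3 An Optimal Learner

The learner combines two predictors. One is for very few samples and needs no assumption. The other handles all larger sample sizes.

### 3.1 Very Few Samples

After $t$ rows, group the variables whose columns are identical. There are at most $q^t$ groups. Predict the next row by
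$$P^{\rm grp}_t(x\mid D_t)=\prod_g\Lambda(x_g),$$
where the add-one rule runs along the entries of each group.

**Theorem 3.1.** *One Layer Suffices.* For every $p$ and every table,
$$P^{\rm grp}(D_N)\ge(n+1)^{-q^N}\,\bar p(D_N).\tag{7}$$
Moreover, for every $p$ and $t$, some tree-like layer with at most $q^t$ factors has CorEx score at least $G_t^*-2q^{t+1}\log(n+1)$.

*Proof.* We use finite exchangeability, in the manner of [20]. A permutation within the groups fixes $D_t$ and preserves $\bar p$. The conditional law of the next row is therefore invariant under it, and
$$\bar p(x\mid D_t)\le\prod_g\frac1{\operatorname{mult}(x_g)}.\tag{8}$$
By Eq. 2, $P_t^{\rm grp}(x\mid D_t)\ge(n+1)^{-(q-1)q^t}\,\bar p(x\mid D_t)$. Multiplying over $t<N$ proves Eq. 7.

Eq. 8 also gives
$$G_t^*\le\sum_iH(X_i)-\mathbb E\sum_g\log\operatorname{mult}(X_g).$$
Here the groups, read in the original order of the variables, are independent of the new row $X$. So the inequality holds for some fixed grouping.

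Let $Y_g$ be the empirical distribution of the entries of $X_g$. It has at most $(n+1)^{q-1}$ values, so $I(Y_g:X)\le q\log(n+1)$. Given $Y_g$, the conditional laws of the $X_i$, $i\in g$, average to $Y_g$. Write $h(Y_g)$ for the entropy of this empirical distribution. Concavity and the standard bound on the size of a type class [16] give
$$\sum_{i\in g}H(X_i\mid Y_g)\le|g|\,\mathbb E\,h(Y_g)\le\mathbb E\log\operatorname{mult}(X_g)+q\log(n+1).$$
Substituting in Eq. 1 finishes the proof. ∎

For $t\le(1-\gamma)\log_qn$ the error is $o(n)$. This is a converse to the CorEx principle. Whatever any domain-agnostic method explains from so few samples, on any distribution, is explained by one layer of $o(n)$ latent factors. The statement applies in particular to every method with constant sample complexity.

### 3.2 Overlapping Clusters

We now keep every nonempty set $B$ of at most $b$ columns as a candidate cluster. Each has its own sequential predictor $Q_B$, which sees only the columns in $B$ and gives positive probability to every symbol. Each also has a weight, initially
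$$w_B=2^{-|B|}\Big/\binom n{|B|}.$$
Read the table row by row, from left to right. At an entry in column $i$, consult only the clusters that contain $i$:
$$P^{\rm cl}(u\mid\text{past})=\frac{\sum_{B\ni i}w_B\,Q_B(u\mid\text{past})}{\sum_{B\ni i}w_B}.\tag{9}$$
After seeing the entry $u$, update those clusters and leave the others alone:
$$w_B\leftarrow w_B\,\frac{Q_B(u\mid\text{past})}{P^{\rm cl}(u\mid\text{past})}\qquad(B\ni i).\tag{10}$$
These updates never require the clusters to be disjoint. They nevertheless dominate the average over all disjoint placements. Write $D_B$ for the columns of a table $D$ that lie in $B$.

**Theorem 3.2.** *Domination of the Average over Structures.* For every table $D$, with any number of rows, and every partition $\mathcal B$ into blocks of size at most $b$,
$$P^{\rm cl}(D)\ \ge\ (2e)^{-n}\,\frac1{n!}\sum_\pi\prod_{B\in\mathcal B}Q_{\pi B}(D_{\pi B}).$$

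*Proof.* By Eq. 9, the update in Eq. 10 preserves $\sum_{B\ni i}w_B$. The total weight is therefore conserved, and it is at most $\sum_k2^{-k}\le1$.

Let $z_i$ be the product of the probabilities that Eq. 9 assigned to the observed entries of column $i$. Then $P^{\rm cl}(D)=\prod_iz_i$. Over the whole table, the weight of a set $A$ has been multiplied by
$$\rho(A)=\frac{Q_A(D_A)}{\prod_{i\in A}z_i}.$$
Conservation of weight gives, for each $k\le b$,
$$\sum_{|A|=k}\rho(A)\le2^k\binom nk\le\frac{(2n)^k}{k!}.\tag{11}$$

For every $\pi$, the sets $\pi B$ partition the columns, so
$$\prod_BQ_{\pi B}(D_{\pi B})=P^{\rm cl}(D)\prod_B\rho(\pi B).$$
Exactly $\prod_B|B|!$ permutations produce a given family of images $(\pi B)_{B\in\mathcal B}$. Dropping the requirement that the images be disjoint only adds nonnegative terms. With Eq. 11,
$$\frac1{n!}\sum_\pi\prod_B\rho(\pi B)\le\frac1{n!}\prod_B\Big(|B|!\sum_{|A|=|B|}\rho(A)\Big)\le\frac{(2n)^n}{n!}\le(2e)^n.\qquad∎$$

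### 3.3 Combining the Two

*Proof of Thm. 2.1.* Let $Q_B$ be the add-one rule on the alphabet $[q]^B$, run down the rows. Within a row, its predictions for single entries are obtained by conditioning. By Eq. 2, $Q_B$ is at least $(N+1)^{-(q^{|B|}-1)}$ times any iid law on $N$ rows. Convexity gives $q^k-1\le kq^b/b$ for $k\le b$. Thus, for every product $R=\prod_BR_B$ over blocks of size at most $b$, Thm. 3.2 yields
$$P^{\rm cl}(D_N)\ge e^{-nc_N}\,\bar R(D_N).\tag{12}$$

Choose $R$ to attain the minimum in Eq. 5. Shuffling is a channel, so data processing gives
$$D_{KL}(\bar p\,\|\,\bar R)\le N\,D_{KL}(p\,\|\,R)=N\delta_b(p).$$
Hence $D_{KL}(\bar p\,\|\,P^{\rm cl})\le N\delta_b(p)+nc_N$.

Our learner is the mixture $P=\frac12(P^{\rm grp}+P^{\rm cl})$ of laws on tables, and its predictions are the conditionals of this mixture. The first bound follows from Eqs. 4 and 7 and the inequality just proved. For the second, use the first term of the minimum when $N\le\frac12\log_qn$, where it is at most $\sqrt n\log(n+1)$. For larger $N$ use the other term, where $c_N/N=O(\log\log n/\log n)$.

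There are $O(n^b)$ clusters. Each holds at most $q^b$ counts and is consulted at most $b$ times per row. The groups of Sec. 3.1 can be refined in $O(n)$ operations per row. ∎

Eq. 12 holds for each table separately, so it also gives a guarantee with no assumption on the source of the data.

**Corollary 3.3.** Take any prior on $(b,\varepsilon)$-modular models that is invariant under permuting the variables, and let $P^{\rm Bayes}$ be its marginal likelihood. For every table with $N$ rows,
$$\log P(D_N)\ge\log P^{\rm Bayes}(D_N)-\varepsilon nN-nc_N-\log2.$$

*Proof.* By invariance, $P^{\rm Bayes}$ is an average of laws $\bar p'$ with $p'$ modular. Each is at most $e^{\varepsilon nN}\bar R$ for some block product $R$. Apply Eq. 12. ∎

For example, one learner competes with exact Bayesian inference under every exchangeable prior on latent trees with $s$ states.

## 4 Complexity and Implementation

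**Sample complexity.** The term $c_N/N$ does not depend on $n$. A constant number of samples therefore brings the average regret below $\delta_b(p)+\varepsilon n$. Explaining the correlation itself may take a growing number of samples, as Sec. 5 shows, but then it does so for every method.

**Output.** The learner returns a distribution that can be evaluated and sampled exactly, together with weights on overlapping clusters. It does not select one tree. In the language of [1], its held-out score is a fitted bound for the hierarchy that discards one variable per layer.

**Running time.** On latent trees, regret $\varepsilon n$ costs $n^{O(\log s/\varepsilon)}$ operations per row. The following reduction is evidence that this exponent has the right order in $\varepsilon$. Noisy parity was used for related purposes in [8, 10].

A *noisy $k$-parity* is a set of $k$ binary variables whose sum is even with probability $0.9$ and which are otherwise uniform.

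**Proposition 4.1.** Fix $\varepsilon\le1/50$, and let $k=\lfloor1/(25\varepsilon)\rfloor$ and $N=\lceil\varepsilon^{-1}\log n\rceil$. Suppose a learner has $\mathrm{Reg}_N\le\varepsilon n$ on all latent trees with $q=2$ and $s=4$, and computes $P(D_N)$ in time $T(n)$. Then for every large multiple $n$ of $2k$ there are an $n'\in[n/2,n]$ and a test, running in time $T(n)+O(nN)$, with the following property. It distinguishes a uniform $N\times n'$ table from one with a noisy parity on $k$ random columns, with advantage at least $1/(50n)$.

*Proof.* See Sec. C. ∎

Known algorithms for sparse noisy parity take time $n^{\Omega(k)}$ [21]. If that much time is necessary at this advantage, every learner with regret $\varepsilon n$ needs time $n^{\Omega(1/\varepsilon)}$.

## 5 Overlapping Factors

Thm. 2.1 attains the optimal curve without identifying it. We now evaluate that curve for the overlapping hierarchies that motivated [1].

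Consider a Bayesian network with hidden nodes $Y=(Y_1,\dots,Y_m)$ and childless observed nodes $X_i$. Suppose the set $\mathrm{an}(i)$ of ancestors of $X_i$ has at most $a$ elements. The wiring and the conditional probability tables are otherwise arbitrary. Call a set $J$ of hidden nodes *closed* if it contains the parents of its members. Let $n_J$ be the number of $i$ with $J\subseteq\mathrm{an}(i)$, and define
$$\Phi(N)=\sum_{i=1}^n\ \max_{\substack{J\subseteq\mathrm{an}(i)\\ J\text{ closed}}}\Big(N\,I(X_i:Y_J)-\log\frac n{n_J}\Big).$$

**Theorem 5.1.** *Optimal Learning Curve.* There is a constant $C$, depending only on $a$ and $s$, such that for all $N\ge1$,
$$\Big|\sum_{t<N}G_t^*-\Phi(N)\Big|\le e_N\equiv N\,H(Y)+Cn\sqrt N.$$

*Proof.* See Sec. D. ∎

Since $G_t^*$ is nondecreasing, for $1\le M<N$ we obtain
$$G_M^*-\frac{2e_N}{N-M}\ \le\ \frac{\Phi(N)-\Phi(M)}{N-M}\ \le\ G_N^*+\frac{2e_N}{N-M}.\tag{13}$$
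When $m=o(n)$ and $N\to\infty$, the optimal curve is thus the slope of $\Phi$, up to $o(n)$ nats and a factor $1+o(1)$ in $N$. That slope is $\sum_iI(X_i:Y_{J_i})$, where $J_i$ is the maximizing set. If there are $o(n)$ distinct parent sets, our learner attains it to any fixed accuracy per variable, by Thm. 2.3(c).

**Unique information.** Suppose the factors are independent and every set of $d$ factors is equally often a parent set. Then $\log(n/n_J)=|J|\log m+O(1)$. Adding a parent $j$ to $J$ improves the objective when $N\,I(X_i:Y_j\mid Y_J)$ exceeds $\log m+O(1)$. This conditional information is the unique information used in [1] to decide which overlapping connections to form. Here it determines how many samples a connection costs. As in a multiple-access channel [16], several connections can become worthwhile together before any one of them does.

**An example.** Let each $X_i$ be the integer sum of two out of $m$ fair bits, with all pairs equally frequent, $m\to\infty$ and $m^2=o(n)$. Such sums appear in the overlap experiment of [1]. One parent carries $1/2$ bit about $X_i$, and both together carry $3/2$ bits. A single connection would therefore pay for itself at $2\log_2m$ samples, while the pair does so at $\frac43\log_2m$.

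By Eq. 13, no method explains more than $o(n)$ nats from $(\frac43-\gamma)\log_2m$ samples. From $(\frac43+\gamma)\log_2m$ samples, the learner of Cor. 2.2 explains all but an arbitrarily small fraction of $TC(X)$.

## 6 Conclusions

On latent trees, on hidden fields with small separators, and on factor models with few parent sets, one polynomial-time learner explains as much correlation as any domain-agnostic method can from essentially the same data. For topologically closed graph families, and for factor models away from the boundary $m^d=n$, it is optimal whenever an optimal learner exists. With a constant number of samples, a single layer of latent factors accounts for everything that can be learned.

The accuracy is measured per variable, so these results do not give exact recovery of structure. The uniform error term decays slowly, and the running time is practical only for small $b$. Two questions remain. Can clusters of small weight be pruned on well-conditioned models without losing optimality? And what is the optimal curve for networks with $\Theta(n)$ overlapping factors and no small separators, where Thms. 2.3 and 5.1 give no information?

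---

# Supplementary Material

## A Proof of Theorem 2.3

Suppose the blocks $X_B$ are conditionally independent given some variables $Y$, and the conditional law of $X_B$ depends only on a subset $Y_{\partial B}$. Let $R_B$ be the uniform average of these conditional laws, of which there are at most $s^{|\partial B|}$. Then
$$p(x)=\sum_yp(y)\prod_Bp(x_B\mid y_{\partial B})\le s^{\sum_B|\partial B|}\prod_BR_B(x_B).$$
For (a)–(c) it therefore suffices to bound $\sum_B|\partial B|$.

**(a)** Root the tree. By inserting copies of nodes, arrange that the observed variables are leaves and that every node has at most two children. While at least $b/2$ observed leaves remain, choose a lowest node whose remaining subtree contains at least $b/2$ of them, and cut off that subtree.

The subtree contains at most $b$ observed leaves, because it is either a single leaf or each child has fewer than $b/2$. These leaves form a block. The leaves left at the end form one more.

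There are at most $2n/b$ cut nodes. Given their values, the pieces are independent, and each piece depends only on its top cut node and the cut nodes hanging from it. Each cut node is counted at most twice, so $\sum_B|\partial B|\le4n/b$.

**(b)** We use recursive separation, as in [22]. Split any node set of size $k>b$ by a separator, and put the separator in both parts. For large $b$, each part has size at most $3k/4$, and the two sizes add to at most $k(1+ck^{-\theta})$. Continue until all pieces have size at most $b$.

Along any branch of the recursion, the sizes of the split sets exceed $b$ and fall geometrically. If $V$ is the node set, the final pieces therefore have total size at most
$$|V|\prod_{j\ge0}\big(1+cb^{-\theta}(3/4)^{j\theta}\big)=|V|\big(1+O(b^{-\theta})\big).$$
Call a node *shared* if it lies in at least two pieces. Counted with multiplicity, the shared nodes number at most twice the excess over $|V|$, which is $O(nb^{-\theta})$.

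Every edge lies in some piece, so an unshared node has all its neighbors in its own piece. Given the shared nodes, the pieces are thus independent, and each depends only on its own shared nodes. To form the blocks, assign each observed node to one piece that contains it.

**(c)** Split the variables having a given parent set into blocks of size $b$ and at most one smaller block. There are at most $n/b+M$ blocks, each with $|\partial B|\le d$.

**(d)** Write $Y^0=X$, let $Y^1,\dots,Y^r$ be the layers, and let $j(i)$ be the factor whose group contains $i$. Define a latent forest $p'$ by drawing the top factors independently from their marginals, and each lower node from its true conditional law given its parent. Jensen's inequality gives
$$-\mathbb E\log p'(X)\le\mathbb E\log\frac{p(Y^{1:r}\mid X)}{p'(X,Y^{1:r})}.$$
The right side equals
$$\sum_jH(Y_j^r)+\sum_{k=1}^r\Big(\sum_iH(Y_i^{k-1}\mid Y^k_{j(i)})-\sum_jH(Y_j^k\mid Y^{k-1})\Big).$$
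When Eq. 1 is summed over layers, the marginal entropies of the intermediate layers cancel. The last display is therefore $\sum_iH(X_i)$ minus the total score, which is $H(X)+\Delta$. So $D_{KL}(p\,\|\,p')\le\Delta$. A forest is a special case of a latent tree, and the claim follows from (a) and Eq. 6. ∎

## B Proof of Theorem 2.4

**Positive cases.** By Thm. 2.1 and Eq. 6, it suffices to show that for each $\varepsilon$ there is a $b$ such that all large members of the family are $(b,\varepsilon/2)$-modular.

For trees, use Thm. 2.3(a). For factor models with $\beta<1/d$, there are at most $(m+1)^d=o(n)$ parent sets, and Thm. 2.3(c) applies.

Now suppose $\mathcal G$ omits a graph $F$ of maximum degree at most three. A graph that has such an $F$ as a minor also has it as a topological minor [23, Sec. 1.7]. Hence no graph in $\mathcal G$ has an $F$ minor. Graphs without an $F$ minor have $(c,\frac12)$-separators, with $c$ depending only on $F$ [18]. Apply Thm. 2.3(b).

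**Factor models with $\beta>1/d$.** Choose $\gamma>0$ with $1+\gamma<\beta d$, and let $N=\lfloor(1+\gamma)\log_qn\rfloor$. For large $n$ we have $q^N\le\binom md$. Let the factors be independent and uniform on $\mathbb Z_q$. Let $X_i$ be the sum modulo $q$ of the factors in a set $S_i$ of size $d$.

Each $X_i$ is uniform, and $H(X)\le m\log q$. For every wiring $(S_i)$, Eq. 3 gives
$$\frac1N\sum_{t<N}G_t^*\ge(n-m)\log q-\frac{n\log n}N=\Big(\frac\gamma{1+\gamma}-o(1)\Big)n\log q.\tag{14}$$

Now draw the $S_i$ independently and uniformly. Given the table $\mathbf Y$ of factor values, the observed columns are iid with some law $\mu$. For two different parent sets, the difference of the two sums has a coefficient $\pm1$ on some factor, so it is uniform on $\mathbb Z_q$. Hence
$$\mathbb E\sum_u\mu(u)^2\le\binom md^{-1}+q^{-N}\le2q^{-N}.$$
Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, under the random wiring,
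$$H(D_N)\ge H(D_N\mid\mathbf Y)\ge n(N\log q-\log2).$$

Every learner has $\mathbb E[-\log P(D_N)]\ge H(D_N)$. For each learner there is thus a wiring with $\sum_{t<N}G_t\le n\log2$. Comparing with Eq. 14 gives $\mathrm{Reg}_N=\Omega(n)$ on that wiring. Since $\gamma$ can be arbitrarily small, this also shows that optimality for all distributions ends at $\log_qn$ samples.

**Classes containing every graph of maximum degree three.** Take the preceding example with $d=2$ and $\beta=3/4$. Give each factor one copy for every variable that uses it, and join its copies in a path of equality constraints. For each $i$, add a node with $q^2$ values that holds the pair of parent values. Join it to its two copies and to $X_i$.

The joint law is uniform on the assignments that satisfy all these edge constraints, so it factorizes over the edges. The graph has $4n$ nodes and maximum degree three, so it lies in $\mathcal G$. The family therefore contains all the models used above. ∎

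## C Proof of Proposition 4.1

Let $p_j$ consist of $j$ independent noisy $k$-parities and $n-jk$ independent uniform bits, for $0\le j\le j_0\equiv n/2k$. Each $p_j$ is a latent tree with four states: along a parity block, a hidden chain holds the current bit and the running sum. All single-variable marginals are uniform, because $k\ge2$.

A noisy parity has total correlation greater than $0.36$, so $p_{j_0}$ has total correlation at least $4\varepsilon n$. By Eq. 3 and the assumed regret, the statistic
$$\Gamma=nN\log2+\log P(D_N)$$
has mean $\sum_{t<N}G_t\ge2\varepsilon nN$ under $\bar p_{j_0}$. Since $\Gamma\le nN$, the event $\Gamma\ge\varepsilon nN$ has probability at least $\varepsilon$ there. Under $\bar p_0$ we have $\mathbb E\,e^\Gamma=1$, so the same event has probability at most $e^{-\varepsilon nN}\le\varepsilon/2$.

For some $j<j_0$, the probabilities of this event under $\bar p_j$ and $\bar p_{j+1}$ therefore differ by at least $\varepsilon k/n\ge1/(50n)$. Put $n'=n-jk$. Given a table with $n'$ columns, append $j$ freshly generated parity blocks, shuffle the columns, and test whether $\Gamma\ge\varepsilon nN$. The enlarged table has law $\bar p_j$ or $\bar p_{j+1}$ in the two cases. ∎

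## D Proof of Theorem 5.1

Let $\mathbf Y$ be the table of hidden values in the $N$ samples, and let $U_i$ be the column of $X_i$ before shuffling. Define
$$f_i=\min_{\substack{J\subseteq\mathrm{an}(i)\\J\text{ closed}}}\Big(N\,H(X_i\mid Y_J)+\log\frac n{n_J}\Big).$$
By Eq. 3, we must show that $|H(D_N)-\sum_if_i|\le e_N$.

**Upper bound on $H(D_N)$.** Given $\mathbf Y$, let $\Lambda_J$ be the law on columns that uses a separate add-one rule for each value of $Y_J$. By Eq. 2,
$$\mathbb E[-\log\Lambda_J(U_i)]\le N\,H(X_i\mid Y_J)+s^{a+1}\log(N+1)$$
whenever $J\subseteq\mathrm{an}(i)$. Each $\mathrm{an}(i)$ has at most $2^a$ subsets, so $\sum_Jn_J\le2^an$. The measure
$$\nu=\sum_J\frac{n_J}{2^an}\,\Lambda_J$$
therefore has mass at most one. Encode $\mathbf Y$, and then encode every column with $\nu$. The length of this code does not depend on the order of the columns, so
$$H(D_N)\le N\,H(Y)+\sum_if_i+n\big(a\log2+s^{a+1}\log(N+1)\big).$$

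**Lower bound on $H(D_N)$.** Given $\mathbf Y$, the columns $U_i$ are independent, with laws $\mu_i$. Put $\mu=\frac1n\sum_i\mu_i$. A shuffled table with columns $u_1,\dots,u_n$ has conditional probability
$$\frac1{n!}\sum_\pi\prod_j\mu_{\pi(j)}(u_j)\le\frac{n^n}{n!}\prod_j\mu(u_j)\le e^n\prod_j\mu(u_j).$$
Hence
$$H(D_N)\ge H(D_N\mid\mathbf Y)\ge-\sum_i\mathbb E\log\mu(U_i)-n.\tag{15}$$

Fix $i$, and classify the indices $i'$, including $i$ itself, by their common ancestors $J=\mathrm{an}(i)\cap\mathrm{an}(i')$. This set is closed. Let $\lambda_J$ be the conditional law of $U_i$ given $\mathbf Y_J$.

Common ancestors screen off dependence, a fact that also underlies [24]. To see this here, generate each node from its parents and an independent source of noise. Given $Y_J$, the variables $X_i$ and $Y_{\mathrm{an}(i')}$ are functions of disjoint sets of noise sources, and these sources are independent of $Y_J$. Thus $U_i$ is conditionally independent of the random law $\mu_{i'}$ given $\mathbf Y_J$, and
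$$\mathbb E\,\frac{\mu_{i'}(U_i)}{\lambda_J(U_i)}=\mathbb E\sum_{u:\,\lambda_J(u)>0}\mu_{i'}(u)\le1.$$
At most $n_J$ indices fall in the class of $J$. We can therefore write
$$\mu(U_i)=\sum_J\frac{n_J}n\,\lambda_J(U_i)\,\xi_J,\qquad \xi_J\ge0,\quad\mathbb E\,\xi_J\le1,$$
where the sum has at most $2^a$ terms. Bounding each coefficient of $\xi_J$ by the largest one and applying Jensen's inequality gives
$$\mathbb E\log\mu(U_i)\le\mathbb E\max_J\Big(\log\frac{n_J}n+\log\lambda_J(U_i)\Big)+a\log2.$$

Each $\log\lambda_J(U_i)$ is a sum of $N$ iid terms with mean $-H(X_i\mid Y_J)$. Each term has variance at most $s$, since $v\log^2v\le1$ on $[0,1]$. The expected largest deviation from the mean, over all $J$, is at most the square root of the sum of the variances. Consequently
$$\mathbb E\log\mu(U_i)\le-f_i+\sqrt{2^asN}+a\log2.$$
Substituting in Eq. 15 gives the required lower bound. Together with the upper bound and $\log(N+1)\le\sqrt N$, this proves the theorem. ∎
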